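# Non-Confluent NLC Graph Grammar Inference from Nested Subgraphs: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** To infer a node label controlled (NLC) graph grammar from a graph, one must explain how chosen subgraphs are attached to one another. Blockeel and Brijder characterized when this is possible for disjoint subgraphs that are generated, in a prescribed order, by one non-recursive production. We give a characterization that needs no prescribed order and allows nested subgraphs, recursion and several productions. It yields a quadratic-time algorithm for every single production, and for every fixed set of productions that satisfies a monotonicity condition. Under two mild assumptions on the productions, the problem is NP-complete for every other fixed set.

## 1 Introduction

A graph grammar describes a graph concisely when many of its subgraphs arise from few productions. In a node label controlled (NLC) grammar [5], a production replaces a node by a graph, and an embedding relation on the labels determines the edges to the old neighbours. These grammars need not be confluent. Hence, even when the subgraphs to be generated are known, two things remain to be inferred: the embedding relation and the order of the replacements.

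Blockeel and Nijssen [2] treated isomorphic subgraphs that do not touch, where the order is irrelevant. Blockeel and Brijder [1] (see [4] for the journal version) treated disjoint isomorphic subgraphs. The main theorem of [1] tells whether an embedding relation exists for a *given* ordering. The ordering itself is found there by a search without a polynomial bound, and recursive productions are left open. A variant in which every ordering must yield the same graph is studied in [3]. Heuristic methods infer recursive productions from overlapping subgraphs [9], or extract productions from a hierarchical clustering [11].

In this paper the given subgraphs may be nested, so that they form a forest, and the ordering is unknown. Our main result (Theorem 13) concerns *monotone* forests, which include all forests that use one production and all forests without nesting. If the forest has $t$ nodes, and its inner nodes are of $k$ types, then the feasible orderings are exactly the topological orderings of at most $50^{k^2}$ digraphs, computable in time $O(50^{k^2}t^2)$. In the setting of [1], one digraph and its reverse suffice (Corollary 14).

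We then show that this result is sharp in two ways. Every fixed set of productions that is proper (Section 7) and not monotone gives an NP-complete problem (Theorem 16). Moreover, the exponent $k^2$ is optimal under the Exponential Time Hypothesis (Theorem 18).

## 2 Notation and Terminology

Graphs are finite, simple and node-labelled. The label of $x$ is $l(x)\in L$, and $xy\in E(G)$ means that $x$ and $y$ are adjacent in $G$. For $M\subseteq L^2$, we write $M^{-1}$ for the inverse relation and $\pi_1(M),\pi_2(M)$ for the projections. A *topological ordering* of a digraph is a linear order of its nodes in which every arc goes strictly forward. It exists iff the digraph is acyclic, where a loop counts as a cycle.

In a rooted forest, $p(u)$ is the parent of $u$. For a root $u$ we put $p(u)=\bot$, and we regard the roots as siblings. Nodes with children are *inner*, and the others are *leaves*. Every node is an ancestor and a descendant of itself. Two nodes are *incomparable* if neither is an ancestor of the other. Incomparable nodes $x,y$ have unique ancestors $c,d$, respectively, that are distinct siblings. We call these the *tops* of $x,y$.

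## 3 NLC Graph Grammars

An NLC grammar has a finite set $\mathcal P$ of productions $X\to S$, with $X\in L$ and $S$ a nonempty graph, and an embedding relation $E\subseteq L^2$. Left-hand sides are *nonterminals*, and the other labels are *terminals*. Applying $X\to S$ to a node $u$ labelled $X$ replaces $u$ by a copy of $S$. A new node $x$ is joined to a former neighbour $y$ of $u$ iff $(l(x),l(y))\in E$.

The following structure records what is to be generated, but not the order or the embedding.

**Definition 1.** A *derivation forest* for $G$ is a labelled rooted forest $T$ whose leaves are the labelled nodes of $G$, together with a graph $S_u$ on the labelled children of each inner node $u$. It is *over* $\mathcal P$ if each $l(u)\to S_u$ belongs to $\mathcal P$ up to isomorphism. It is *flat* if all inner nodes are roots. The *type* of an inner node $u$ consists of $l(u)$ and the set of labels of the leaf children of $u$.

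Throughout, $T$ has $t$ nodes and $k\ge1$ types, and $L$ is the set of labels occurring in $T$. Leaves may carry nonterminal labels.

**Definition 2.** An *ordering* of $T$ is a linear order $\prec$ of its inner nodes in which parents precede children. We put $\bot\prec u$ for every inner node $u$. A relation $E$ is *compatible* for $\prec$ if some graph on the roots turns into $G$ when each inner node $u$ is replaced by $S_u$, in the order $\prec$ and using $E$. We call $T$ *compressible* if some relation is compatible for some ordering.

**Example 3.** We write edgeless graphs as words, and use the productions $N\to aN$ and $N\to a$. Let $T$ have inner nodes $u_1,u_2,v_1,v_2$, where $u_1,v_1$ are the roots, $p(u_2)=u_1$ and $p(v_2)=v_1$. Let $x_i$ and $y_i$ be the $a$-labelled children of $u_i$ and $v_i$, and let $G$ be the path $x_1y_1x_2y_2$. Start from the edge $u_1v_1$ and take $E=\{(a,a),(a,N),(N,N)\}$. The ordering $u_1,v_1,u_2,v_2$ yields $G$, whereas $u_1,u_2,v_1,v_2$ loses the edge $x_2y_2$. We return to this example below.

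**Definition 4.** A forest $T$ is *monotone* if, for each inner node $v$ with parent $w\ne\bot$, we have $l(v)=l(w)$ and every label of $S_v$ occurs in $S_w$. A set $\mathcal P$ is *monotone* if, whenever $X\to S$ and $Y\to S'$ are in $\mathcal P$ and $Y$ occurs in $S$, we have $Y=X$ and every label of $S'$ occurs in $S$.

Flat forests are monotone, and so is every set consisting of one production. A forest over a monotone $\mathcal P$ is monotone. It has $k\le2|\mathcal P|$, because the leaf children of $u$ carry all labels of $S_u$, except possibly $l(u)$.

## 4 Known results: Disjoint subgraphs

Let $\mathcal S=\{S_1,\dots,S_n\}$ consist of disjoint isomorphic induced subgraphs of a graph $G$ in which the label $N$ does not occur. This defines a flat forest with $k=1$: each $S_i$ gets a root labelled $N$, and the remaining nodes of $G$ are roots themselves.

Two subgraphs *touch* if an edge joins them. (The definition printed in [1] also covers subgraphs that merely share a neighbour, but the proofs there use the present meaning.)

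Consider the pairs $(x,z)$ where $x$ lies in some $S_i$, and $z$ lies in no member of $\mathcal S$ but has a neighbour in $S_i$. The *inset* $I$ and the *outset* $O$ consist of the tuples $(l(x),l(z))$ of the adjacent and the non-adjacent such pairs, respectively. Define $I'$ and $O'$ in the same way from the pairs $(x,z)$ with $x$ in $S_j$ and $z$ in $S_i$, where $i<j$ and $S_i,S_j$ touch.

**Theorem 5 ([1, Section 6]).** *Some relation is compatible for the ordering $S_1,\dots,S_n$ iff the sets $(I\cup I')\cap O$, $I'\cap O'$ and $\pi_2(I')\cap\pi_2(I\cap O')$ are empty.*

Our proofs do not use this theorem. They do use the idea of an inset from [2], and that of contracting the subgraphs to obtain the initial graph from [4]. Adjacency determined by labels and a linear order also underlies letter graphs [10], where sorting along forced precedences is a familiar device. See [6] for the complexity of that model, which has no nesting.

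## 5 Two linked nodes

We first determine when a derivation creates an edge between two given leaves. Let $S_\bot$ be the graph on the roots in which two roots are adjacent iff $G$ has an edge between their trees. Incomparable nodes with tops $c,d$ are *linked* if $cd$ is an edge of $S_{p(c)}$.

**Definition 6.** Let $x,y$ be distinct leaves, and put a marker on each of their tops. Run through the inner nodes in the order $\prec$. When a marked node is replaced, move its marker to its child on the path to $x$ or $y$, and record the tuple
$$(\text{label of that child},\ \text{label of the other marked node}).$$
The set of recorded tuples is $R_\prec(x,y)$. The *inset* of $\prec$ is $I_\prec=\bigcup_{xy\in E(G)}R_\prec(x,y)$.

**Lemma 7.** *A relation $E$ is compatible for $\prec$ iff, for all distinct leaves $x,y$,*
$$xy\in E(G)\iff x,y\text{ are linked and }R_\prec(x,y)\subseteq E.\tag{1}$$
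*If some relation is compatible for $\prec$, then $I_\prec$ is the least such relation.*

*Proof.* Start a derivation from a graph $F$ on the roots. The tops $c,d$ appear simultaneously, with the adjacency they have in $S_{p(c)}$, or in $F$ if they are roots. Replacing an unmarked node does not affect the adjacency of the marked nodes. After a marker moves, the marked nodes are adjacent iff they were adjacent before and the recorded tuple is in $E$. Hence $F=S_\bot$ yields $G$ iff (1) holds.

If another $F$ yields $G$, then $F$ contains every edge of $S_\bot$. Its other edges give rise to no edge of $G$, so they can be deleted. This proves the first assertion.

By (1), a compatible $E$ contains $I_\prec$. Shrinking $E$ to $I_\prec$ keeps the right-hand side of (1) true for edges and false for non-edges. ∎

Thus a given ordering of an arbitrary forest can be tested in polynomial time, and compressibility is in NP. For monotone forests the sets $R_\prec(x,y)$ have a simple form. Item (i) below is the observation made for two subgraphs in [1, Section 5].

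**Lemma 8.** *Let $T$ be monotone, and let $x,y$ be distinct leaves with labels $a,b$ and tops $c,d$. If $x=c$ or $y=d$, then $R_\prec(x,y)$ does not depend on $\prec$.*

*Otherwise $u=p(x)$ and $v=p(y)$ are incomparable. Let $X=l(u)$ and $Y=l(v)$. If $u\prec v$, then $R_\prec(x,y)$ consists of*

- (i) *$(a,Y)$ and $(b,a)$;*
- (ii) *$(Y,a)$, if $u\prec p(v)$;*
- (iii) *$(X,Y)$, if $u\ne c$, and $(Y,X)$, if $d\prec u$.*

*Proof.* If $x=c$ and $y=d$, nothing is recorded. If only $x=c$, we record $(b,a)$, and also $(l(d),a)$ when $p(y)\ne d$. The case where only $y=d$ is symmetric.

In the remaining case, the nodes on the path from $c$ to $u$ are labelled $X$, and those from $d$ to $v$ are labelled $Y$. The moves made before $u$ is replaced give (iii). Replacing $u$ gives $(a,Y)$. Every move strictly between the replacements of $u$ and $v$ gives $(Y,a)$, and there is such a move iff $u\prec p(v)$. Note here that $p(v)\prec u$ when $v=d$. Finally, replacing $v$ gives $(b,a)$. ∎

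**Example 9.** For the ordering $u_1,v_1,u_2,v_2$ of Example 3, we have $R_\prec(x_1,y_1)=\{(a,N),(a,a)\}$ and $R_\prec(x_2,y_1)=R_\prec(x_2,y_2)=E$. Hence $I_\prec=E$. The edge $x_1y_2$ is absent because it would require $(N,a)$.

## 6 Monotone forests

We now let the ordering vary. Although there may be exponentially many orderings, only a few insets need to be considered.

**Lemma 10.** *Let $T$ be monotone. In time $O(50^{k^2}t^2)$ one can compute a list of at most $50^{k^2}$ relations that contains $I_\prec$ for every ordering $\prec$ having a compatible relation.*

*Proof.* For incomparable inner nodes $u,v$, define the *pattern*
$$\operatorname{pat}(u,v)=\{(l(x),l(y))\mid xy\in E(G),\ p(x)=u,\ p(y)=v\}.$$
For types $\sigma=(X,\lambda)$ and $\tau=(Y,\mu)$, let $\mathcal Q_{\sigma\tau}$ be the set of nonempty patterns $\operatorname{pat}(u,v)$ with $u$ of type $\sigma$ and $v$ of type $\tau$. These sets depend only on $G$ and $T$.

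Let $E$ be compatible for $\prec$, and put
$$M_{\sigma\tau}=\{(a,b)\in\lambda\times\mu\mid (a,Y),(b,a)\in E\},\qquad M'_{\sigma\tau}=\{(a,b)\in M_{\sigma\tau}\mid (Y,a)\in E\}.$$
Suppose that $u\prec v$ have types $\sigma,\tau$ and a nonempty pattern. By (1), they are linked and the tuples of Lemma 8(iii) lie in $E$. These tuples are the same for all pairs of leaf children of $u$ and $v$. Therefore $\operatorname{pat}(u,v)=M_{\sigma\tau}$ if $p(v)\prec u$, and $\operatorname{pat}(u,v)=M'_{\sigma\tau}$ if $u\prec p(v)$. Treating $v\prec u$ symmetrically gives
$$\mathcal Q_{\sigma\tau}\subseteq\{M_{\sigma\tau},\ M'_{\sigma\tau},\ (M_{\tau\sigma})^{-1},\ (M'_{\tau\sigma})^{-1}\}.$$
So if some $\mathcal Q_{\sigma\tau}$ has more than four members, we may output the empty list.

Among the incomparable $u,v$ of types $\sigma,\tau$, let $A_{\sigma\tau}$ be the union of the patterns with $p(v)\prec u\prec v$. Let $B_{\sigma\tau}$ be the union of those with $u\prec p(v)$. In each union all nonempty terms are equal. Hence both $A_{\sigma\tau}$ and $B_{\sigma\tau}$ belong to $\mathcal Q_{\sigma\tau}\cup\{\emptyset\}$. By Lemma 8, $I_\prec$ consists of

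1. the tuples recorded for edges in which an endpoint is its own top, which do not depend on $\prec$;
2. for all $\sigma$ and $\tau=(Y,\mu)$, the tuples $(a,Y),(b,a)$ with $(a,b)\in A_{\sigma\tau}\cup B_{\sigma\tau}$, and the tuples $(Y,a)$ with $a\in\pi_1(B_{\sigma\tau})$;
3. some tuples whose two components are labels of inner nodes.

There are at most $25^{k^2}$ choices in item 2 and $2^{k^2}$ in item 3. We list all combinations.

Computing $\operatorname{pat}(u,v)$ and comparing it with at most four stored patterns takes time $O(|V(S_u)|\,|V(S_v)|)$. This is $O(t^2)$ in total. The label sets of the types have total size at most $t$, so each listed relation is also assembled in time $O(t^2)$. ∎

Next we fix $E$ and determine its orderings. An edge of $G$ turns out to impose at most two precedences. A non-edge only demands that one of two precedences fails, which is a disjunction. The key point is that, in a monotone forest, $G$ reveals which of the two fails.

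**Lemma 11.** *Let $T$ be monotone and $E\subseteq L^2$. In time $O(t^2)$ one can construct a digraph $D_E$ on the inner nodes whose topological orderings are exactly the orderings of $T$ for which $E$ is compatible.*

*Proof.* Begin with the arcs from inner nodes to their inner children. To *reject* means to add a loop. We reject if some edge of $G$ joins leaves that are not linked. Otherwise (1) holds for all unlinked pairs.

For each linked pair of leaves $x,y$ we add at most two arcs, such that

- (α) every ordering for which $E$ is compatible respects these arcs, and
- (β) every ordering that respects these arcs satisfies (1) for $x,y$.

By Lemma 7, this suffices.

Say that the pair is *decided by* inner nodes $w,w'$ if the truth of $R_\prec(x,y)\subseteq E$ depends only on whether $w\prec w'$. Then we test (1) for both possibilities. We add nothing if both pass, add the corresponding arc if exactly one passes, and reject if neither passes. This gives (α) and (β).

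We use the notation of Lemma 8.

*Case 1: $x=c$ or $y=d$.* Condition (1) does not depend on the ordering, and we reject if it fails. Assume from now on that $x\ne c$ and $y\ne d$.

*Case 2: $v\ne d$ and $(Y,X)\notin E$, or $u\ne c$ and $(X,Y)\notin E$.* By symmetry assume the former. If $d\prec u$, then replacing $d$ records $(Y,X)$, so $R_\prec(x,y)\not\subseteq E$. If $u\prec d$, then $u\prec p(v)\prec v$, and Lemma 8 determines $R_\prec(x,y)$. So the pair is decided by $u,d$.

*Case 3: all other pairs.* If $u\prec v$, the tuples of Lemma 8(iii) lie in $E$, since $d\prec u\prec v$ implies $v\ne d$. The symmetric statement holds if $v\prec u$. Define
$$\hat v=\begin{cases}v&\text{if }\{(a,Y),(b,a)\}\not\subseteq E,\\ p(v)&\text{if }(a,Y),(b,a)\in E\text{ and }(Y,a)\notin E,\\ \bot&\text{if }(a,Y),(b,a),(Y,a)\in E.\end{cases}$$
Define $\hat u\in\{u,p(u),\bot\}$ likewise from $(b,X),(a,b),(X,b)$. Then every ordering satisfies
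$$R_\prec(x,y)\subseteq E\iff \hat v\prec u\ \text{ and }\ \hat u\prec v.\tag{2}$$
Indeed, if $u\prec v$, then $\hat u\prec v$ holds automatically, and $\hat v\prec u$ says precisely that the tuples of (i) and (ii) lie in $E$. The case $v\prec u$ is symmetric.

If $xy\in E(G)$, we add the arcs $\hat v\to u$ and $\hat u\to v$, omitting an arc that starts at $\bot$. By (2), both (α) and (β) hold.

Let $xy\notin E(G)$. If $\hat v\in\{v,\bot\}$ and $\hat u\in\{u,\bot\}$, then the pair is decided by $u,v$. By symmetry, we may therefore assume $\hat v=p(v)\ne\bot$. Then $(b,a)\in E$ and $(Y,a)\notin E$, so $b\ne Y$.

Let $Z$ be the set of nodes other than $v$ on the path from $d$ to $v$. By monotonicity, each $w\in Z$ has a child $y_w$ labelled $b$. This child is a leaf, because $b\ne Y$. The pair $x,y_w$ is linked and also falls under Case 3. Hence, whenever $E$ is compatible for $\prec$, (1) and (2) give
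$$xy_w\in E(G)\iff p(w)\prec u\ \text{ and }\ \hat u\prec w.\tag{3}$$

Call the pair $x,y$ *early* if $xy_w\in E(G)$ for some $w\in Z$. If it is early, we add the arc $u\to p(v)$. If not, we add $v\to\hat u$, or reject when $\hat u=\bot$. Property (β) follows from (2).

To prove (α), let $E$ be compatible for $\prec$. By (1) and (2), we have $u\prec p(v)$ or $v\prec\hat u$.

- Suppose $u\prec p(v)$. As $p(d)\prec u$, we have $v\ne d$, and so $p(v)\in Z$. Let $w$ be the node of $Z$ closest to $d$ with $u\prec w$. Then $p(w)\prec u$ and $\hat u\preceq u\prec w$. By (3), the pair is early.
- Suppose $v\prec\hat u$. Then $w\prec\hat u$ for all $w\in Z$. By (3), the pair is not early.

Consequently, an early pair has $u\prec p(v)$, and any other pair has $v\prec\hat u$. This is (α).

It remains to bound the time. All tops are found in time $O(t^2)$ by running through the pairs of descendants of every two siblings. Choose $y_w$ once for each node $w$ and label $b$. The pair $x,y$ is early iff $v\ne d$ and the pair $x,y_{p(v)}$ is adjacent or early. This condition can be tabulated from the roots downwards in constant time per pair. All other work also takes constant time per pair. ∎

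**Example 12.** In Example 3, every linked pair falls under Case 3, with $\hat u=p(u)$ and $\hat v=p(v)$. The edges of $G$ give the arcs $u_1\to v_1$, $u_1\to v_2$ and $v_1\to u_2$. The non-edge $x_1y_2$ is early and gives $u_1\to v_1$ again. So $E$ is compatible for exactly the two orderings that begin with $u_1,v_1$.

The two lemmas combine into our main result.

**Theorem 13.** *Let $T$ be a monotone derivation forest for $G$, with $t$ nodes and $k$ types. In time $O(50^{k^2}t^2)$ one can compute at most $50^{k^2}$ pairs $(E_i,D_i)$, each consisting of a relation and a digraph on the inner nodes, such that:*

1. *an ordering of $T$ has a compatible relation iff it is a topological ordering of some $D_i$;*
2. *every topological ordering of $D_i$ is an ordering of $T$ for which $E_i$ is compatible.*

*Hence $T$ is compressible iff some $D_i$ is acyclic. In particular, for forests over a single production, recursive or not, compressibility is decided and a solution is found in time $O(t^2)$, even if the production is part of the input.*

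*Proof.* Let the $E_i$ be the relations of Lemma 10, and let $D_i=D_{E_i}$. Lemma 11 gives assertion 2. If $\prec$ has a compatible relation, then $I_\prec$ is compatible by Lemma 7, and it equals some $E_i$ by Lemma 10. By Lemma 11, $\prec$ is a topological ordering of $D_i$. Finally, a forest over one production is monotone with $k\le2$, and topological sorting takes time $O(t^2)$. ∎

In the setting of Section 4 the conditions can be written out, which gives an order-free version of Theorem 5. Let $\Lambda$ be the common label set of the $S_i$. A pair $(S_i,S_j)$ *follows* $M\subseteq\Lambda^2$ if, for all $x$ in $S_i$ and $y$ in $S_j$, we have $xy\in E(G)$ iff $(l(x),l(y))\in M$. Let $H_M$ be the digraph on $\mathcal S$ whose arcs are the touching pairs that follow $M$.

**Corollary 14.** *Some ordering of $\mathcal S$ has a compatible relation iff there is an $M\subseteq\Lambda^2$ such that*

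1. *every touching pair follows $M$ in at least one direction;*
2. *$M=M^{-1}$, or $H_M$ is acyclic;*
3. *$(I\cup M^{-1})\cap O=\emptyset$;*
4. *$(b,a)\in I$ and $a\in\pi_1(M)$ imply $(a,b)\in M$.*

*At most two relations $M$, inverse to each other, need to be tried. For fixed $L$, the test takes time $O(|V(G)|+|E(G)|)$.*

*Proof.* Put $M_E=\{(a,b)\in\Lambda^2\mid(a,N),(b,a)\in E\}$. By Lemmas 7 and 8, $E$ is compatible for $\prec$ iff $I\subseteq E\subseteq L^2\setminus O$ and every touching pair $S_i\prec S_j$ follows $M_E$.

If this holds, then $M=M_E$ satisfies conditions 1, 3 and 4. If $M\ne M^{-1}$, no pair follows $M$ in both directions. All arcs of $H_M$ then go forward in $\prec$, which gives condition 2.

Conversely, given $M$, let $E=I\cup M^{-1}\cup(\pi_1(M)\times\{N\})$. Condition 3 gives $E\cap O=\emptyset$, and condition 4 gives $M_E=M$. Take any ordering if $M=M^{-1}$, and a topological ordering of $H_M$ otherwise. By condition 1, $E$ is compatible for it.

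If no pair touches, it suffices to try $M=\emptyset$. Otherwise one touching pair determines $M$ up to inversion. For the time bound, bucket sort the edges of $G$ by the roots and labels of their endpoints. Comparing the size of each bucket with the number of node pairs it represents yields $I$, $O$ and the relation, if any, that each touching pair follows. ∎

## 7 Determining compatible orderings in general

We now show that monotonicity is exactly the condition for tractability, unless P = NP. A *completion* of a nonterminal is a derivation tree over $\mathcal P$ with that root label and only terminal leaves. Call $\mathcal P$ *proper* if every nonterminal has a completion and every right-hand side has a terminal node.

The hardness proof rests on one instance of Definition 6. Let $r,r'$ be distinct roots labelled $X$, with respective children $m,m'$ labelled $Y$. Let $y,y'$ be leaf children of $m,m'$ labelled $b$. We allow $X=Y$. Then
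$$R_\prec(y,y')=\begin{cases}\{(Y,X),(Y,Y),(b,Y),(b,b)\}&\text{if both }r,r'\text{ precede both }m,m',\\ \{(Y,X),(b,X),(Y,b),(b,b)\}&\text{otherwise.}\end{cases}\tag{4}$$
The second line does not reveal which tree is expanded first. The next lemma ensures that no other pair of leaves reveals this either.

**Lemma 15.** *Let $\mathcal P$ be proper and not monotone. There are a tree $U$ over $\mathcal P$ with terminal leaves, a leaf $y$ that is a grandchild of its root, and a relation $E^*$ with the following property.*

*Take two copies of $U$ with adjacent roots, and any ordering in which the non-root inner nodes of each copy are consecutive. The edges that $E^*$ creates between the copies form a fixed nonempty set $K^+$ if the two roots come first, and a fixed nonempty set $K^-$ otherwise. Exactly one of $K^+,K^-$ contains the edge between the two copies of $y$.*

*Proof.* In both cases below, the only tuples of $E^*$ with two terminal components are $(a,a)$ and $(b,b)$. Hence an edge between the copies joins two $a$-leaves or two $b$-leaves.

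*Case A: no right-hand side contains a nonterminal other than its own left-hand side.* Since $\mathcal P$ is not monotone, it has productions $X\to S$ and $X\to S'$ such that $X$ occurs in $S$, and some terminal $b$ occurs in $S'$ but not in $S$. A lowest inner node of a completion of $X$ gives a production $X\to S''$ with only terminals in $S''$. If $b$ occurs in $S''$, we take $S'=S''$. Let $a$ be a terminal of $S$.

To build $U$, expand a root labelled $X$ by $S$. Expand all its $X$-labelled children, the *middle nodes*, by $S'$. Expand all their $X$-labelled children by $S''$. Then $b$ occurs only at children of middle nodes, and we let $y$ be one such $b$-leaf. Put
$$E^*=\{a,X\}^2\cup\{(b,b),(b,X)\}.$$
Two $a$-leaves in different copies are always joined. By (4) with $Y=X$, two $b$-leaves in different copies are joined iff the two roots come first.

*Case B: some production $X\to S$ has a nonterminal $Y\ne X$ in $S$.* Let $Y\to S'$ be the production at the root of a smallest completion of $Y$. By minimality, $Y$ does not occur in $S'$. Choose terminals $a$ of $S$ and $b$ of $S'$, with $a=b$ if $S$ and $S'$ share a terminal.

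To build $U$, expand a root labelled $X$ by $S$, and all its $Y$-labelled children, the *middle nodes*, by $S'$. Attach a completion to every remaining nonterminal node. Let $y$ be a $b$-labelled child of a middle node, and put
$$E^*=\{(a,a),(a,X),(b,b),(b,X),(b,Y),(Y,b),(Y,X)\}.$$

The root of an attached completion has a nonterminal label other than $Y$, and no tuple of $E^*$ starts with such a label. So no leaf below it is joined to the other copy. Only leaf children of roots and of middle nodes remain.

- Two $a$-labelled children of the two roots are always joined.
- By (4), $b$-labelled children of middle nodes in different copies are joined iff the two roots do not come first.

If $a\ne b$, there are no further pairs to consider, since $S$ and $S'$ share no terminal. If $a=b$, consider a $b$-labelled child of one root and a $b$-labelled child of a middle node in the other copy. Every tuple recorded for them is one of $(Y,X),(Y,b),(b,X),(b,Y),(b,b)$, so they are always joined. ∎

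We reduce from the *interval sandwich problem*. An instance $(W,F^+,F^-)$ consists of a finite set $W$ and disjoint sets $F^+,F^-$ of unordered pairs from $W$. It asks for closed real intervals $J_i$, $i\in W$, such that $J_i$ and $J_j$ intersect for $ij\in F^+$ and are disjoint for $ij\in F^-$. Golumbic and Shamir [7] proved that this problem is NP-complete.

**Theorem 16.** *Fix a proper set $\mathcal P$ of productions. If $\mathcal P$ is monotone, then compressibility of derivation forests over $\mathcal P$ is decidable in time $O(t^2)$. Otherwise it is NP-complete, even for graphs with only terminal labels.*

*Proof.* The first assertion follows from Theorem 13, since $k\le2|\mathcal P|$. Membership in NP follows from Lemma 7.

Let $\mathcal P$ be not monotone, and let $(W,F^+,F^-)$ be given. Add four new elements to $W$, put two disjoint pairs of them in $F^+$, and put the other four pairs of them in $F^-$. This does not change the answer. It makes the swapped instance $(W,F^-,F^+)$ unsolvable, since a chordless 4-cycle is not an interval graph.

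Take $U,y,E^*$ from Lemma 15 and fix an ordering of $U$. Let $T$ consist of a copy $U_i$ for each $i\in W$. Write $r_i$ for its root, $y_i$ for its copy of $y$, and $m_i=p(y_i)$. Within $U_i$, let $G$ be the graph derived with the fixed ordering and $E^*$. Between $U_i$ and $U_j$, give $G$ the edges $K^+$ if $ij\in F^+$, the edges $K^-$ if $ij\in F^-$, and no edges otherwise. Then $r_i,r_j$ are linked iff $ij\in F^+\cup F^-$. The construction takes polynomial time.

Suppose that intervals $J_i$ solve the instance. By enlarging them slightly, we may assume that all $2|W|$ endpoints differ. Scan the endpoints from left to right. At the left endpoint of $J_i$, replace $r_i$. At its right endpoint, replace the other inner nodes of $U_i$ in the fixed order. Among the inner nodes of $U_i$ and $U_j$, the two roots come first iff $J_i$ and $J_j$ intersect. By Lemma 15, $E^*$ is compatible for this ordering.

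Conversely, let any $E$ be compatible for any $\prec$. Let $J_i$ extend from the position of $r_i$ in $\prec$ to the position of $m_i$. By (1) and (4), for $ij\in F^+\cup F^-$ the adjacency of $y_i,y_j$ depends only on whether $J_i,J_j$ intersect. By construction, this adjacency has one value on all of $F^+$ and the opposite value on all of $F^-$. Both sets are nonempty. Hence the intervals solve either the instance or the swapped instance, and the latter is impossible. ∎

**Example 17.** Compressibility is decidable in quadratic time for $\{N\to abN,\ N\to a\}$. It is NP-complete for $\{N\to aN,\ N\to ab\}$, and also for the non-recursive set $\{X\to aY,\ Y\to a\}$.

Finally we consider the dependence on $k$ in Theorem 13. The Exponential Time Hypothesis (ETH) [8] implies that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$ times a polynomial in the input size.

**Theorem 18.** *If $k$ is unbounded, compressibility is NP-complete already for flat forests in which every inner node is labelled $N$ and has two children. Under ETH, it cannot be decided for these forests in time $2^{o(k^2)}t^{O(1)}$.*

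*Proof.* Take a 3-CNF formula with $n$ variables, and let $q=\lceil\sqrt n\,\rceil$. Name the variables by distinct pairs $(g,h)$ with $1\le g\le q<h\le2q$.

For $0\le i\le2q$, an *$i$-block* is a root labelled $N$ with two non-adjacent leaf children, labelled $a_i$ and $b_i$. An $i$-block and a $j$-block are *$a$-joined* if there is exactly one edge between them and its ends are labelled $a_i,a_j$. We define *$b$-joined* likewise. Put
$$\Gamma=\{(0,g)\mid1\le g\le q\}\cup\{(h,0)\mid q<h\le2q\}.$$
The instance is the disjoint union of the following parts.

1. For each $(i,j)\in\Gamma$, take an $i$-block and a childless root labelled $a_j$, adjacent only to the $b_i$-leaf of that block.
2. For each variable $(g,h)$, take one $a$-joined and one $b$-joined pair, each consisting of a $g$-block and an $h$-block.
3. For each clause, with literals on the variables $(g_s,h_s)$ for $s\in\mathbb Z_3$, take a $0$-block $C_s$, a $g_s$-block $A_s$ and an $h_s$-block $B_s$ for each $s$. Let $C_s,A_s$ be $a$-joined, and likewise $B_s,C_{s+1}$. Let $A_s,B_s$ be $a$-joined if literal $s$ is negative, and $b$-joined if it is positive.

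The instance has polynomial size, and $k=2q+1=O(\sqrt n)$. It therefore suffices to show that it is compressible iff the formula is satisfiable. Recall that, if the block of $x$ precedes the block of $y$, then $R_\prec(x,y)=\{(l(x),N),(l(y),l(x))\}$.

Let $E$ be compatible for $\prec$. Part 1 forces $(a_i,a_j)\notin E$ for $(i,j)\in\Gamma$. So an $i$-block precedes every $j$-block to which it is $a$-joined. Thus $C_s\prec A_s$ and $B_s\prec C_{s+1}$ in each clause.

For a variable $(g,h)$, the edges between a linked $g$-block and $h$-block depend only on which of them comes first. Hence every $a$-joined pair is ordered oppositely to every $b$-joined pair, and both kinds occur by part 2. Declare the variable true iff the $g$-block comes first in the $a$-joined pairs. Then literal $s$ of a clause is false iff $A_s\prec B_s$. Three false literals would give a cycle in $\prec$, so the formula is satisfied.

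Conversely, take a satisfying assignment. Let $E$ consist of

- $(a_i,N)$ and $(b_i,N)$ for all $i$;
- $(b_i,a_j)$ and $(a_j,a_i)$ for $(i,j)\in\Gamma$;
- $(a_h,a_g)$ and $(b_g,b_h)$ for each true variable $(g,h)$;
- $(b_h,b_g)$ and $(a_g,a_h)$ for each false variable $(g,h)$.

Then part 1 is generated correctly. A joined pair of blocks is generated correctly when it is ordered as follows. For $(i,j)\in\Gamma$, the $i$-block comes first. For a variable $(g,h)$, the $g$-block comes first iff the pair is $a$-joined and the variable is true, or the pair is $b$-joined and the variable is false.

These requirements orient a disjoint union of single edges and 9-cycles. Each 9-cycle has the forward arcs $C_s\to A_s$, and a backward arc $B_s\to A_s$ at a true literal. The orientation is therefore acyclic, and $E$ is compatible for any of its topological orderings. ∎

## 8 Discussion

Theorem 13 removes three restrictions from the characterization in [1]: the prescribed ordering, the absence of recursion, and the use of only one production. For proper sets of productions, Theorem 16 locates the boundary between quadratic time and NP-completeness. Whether a set lies on the tractable side can be read off from its labels alone, since the edges of the right-hand sides play no role in Definition 4.

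Properness is used only for hardness. Non-monotone sets that have a right-hand side without terminals, or a nonterminal without a completion, are not classified here. We have also made no attempt to optimize the constant 50.

As in [1], the subgraphs to be generated are part of the input, here in the form of a forest with its right-hand sides. We leave open the problem of finding, from $G$ alone, a compressible forest that is optimal for a given measure.
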